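# When Does Gossip Distillation Converge? A Complete Classification of Losses and Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip distillation lets models of different architectures train together by exchanging predictions. Existing theory for the asynchronous process bounds a time-averaged error up to a floor, under kernel and alignment hypotheses, and leaves open whether training ever settles. We determine exactly when it does, for every connected graph and every nondegenerate smooth distillation loss. With trainable features, gossip converges for all models and data if and only if the losses form a weighted potential game in logit space. With frozen features, it converges if and only if this game is weighted potential or weighted monotone. In every other case gossip can simulate an arbitrary dynamical system, and finding an approximate equilibrium is PPAD-hard. The standard Kullback–Leibler (KL) loss is never potential, so it can fail at every positive distillation weight once features are trained. With frozen features it has a sharp threshold, which we compute exactly on bipartite graphs and within a factor of two on all graphs. Symmetric divergences use the same messages and converge for every smooth architecture.

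## 1 Introduction

In gossip learning, neighbouring devices update each other without a server. When they share one architecture, they can average weights and jointly minimize one objective. When they do not, they can use knowledge distillation (KD), in which each peer fits the predictions of a neighbour.

A KD student treats its teacher as a constant, although the teacher is learning from the student at the same time. The network therefore need not minimize any objective. Fang et al. (2026) ask whether this process has a convergence theory for heterogeneous peers. They bound time-averaged functional stationarity and disagreement by $O(1/(\eta T))+O(\eta)$ plus two floors that do not vanish with the step size. Their proof assumes frozen kernels, an alignment condition and a small-gain inequality. A bound with floors does not distinguish a network that comes to rest from one that moves forever.

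We settle that question. A distillation protocol defines a small game on the peers' logits at a single input. Two classical properties of a game, having a potential and being monotone, are known to give convergence. We prove that for gossip distillation there is no third route. Without them, features and data can be chosen to program arbitrary behaviour into the training run.

**Contributions.** Theorem 4 gives necessary and sufficient conditions for convergence on each graph, for both frozen and trainable features. The loss may vary from edge to edge. When the conditions fail, stochastic gossip follows any prescribed vector field for exponentially many events (Theorem 2). Approximate equilibria are then PPAD-hard to find, whatever the optimizer, teacher schedule or coordinator (Theorem 3). Theorem 5 locates the resulting phase transition for the KL loss. The sufficiency proofs are standard. The converses and the threshold are, to our knowledge, new.

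### 1.1 Related Work

**Gossip and knowledge distillation.** Gossip averaging and decentralized SGD work in a shared parameter space (Boyd et al. 2006; Lian et al. 2017). KD (Hinton et al. 2015) removes that requirement and underlies mutual learning, codistillation and FedMD (Zhang et al. 2018; Anil et al. 2018; Li and Wang 2019). Bistritz et al. (2020) prove convergence for a related scheme with squared penalties and consensus variables. Afonin and Karimireddy (2022) and Park et al. (2024) analyse kernel regression with squared loss. Medjadji et al. (2026) obtain stationarity up to a term for teacher drift. The closest work is Fang et al. (2026), whose event model we use. None of these characterizes the convergent losses.

**Learning in games.** Our two conditions are those of Monderer and Shapley (1996) and Rosen (1965). Gradient play can cycle in general games (Mazumdar et al. 2020), and replicator dynamics can approximate arbitrary systems (Andrade et al. 2021). Performative prediction has transitions to chaos (Piliouras and Yu 2022) and to PPAD-completeness (Anagnostides et al. 2026). The universality and hardness results among these design the interaction between the players. Here the loss fixes the interaction, and only features and data can be chosen. Simulating a vector field with hidden units and fast variables is an established idea (Funahashi and Nakamura 1993; Vakulenko 2000), which we adapt.

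## 2 Preliminaries

### 2.1 Important Notations

| Symbol | Description |
|---|---|
| $\mathcal G=([N],E)$ | Connected graph, $N\ge2$; $q_i=\deg(i)/\lvert E\rvert$ |
| $\mathcal S=[-G,G]^C$ | Logit range, with $G>0$ and $C\ge2$ classes |
| $\ell_{ij}(z,z')$ | $C^\infty$ loss of student $i$ with logits $z$, given teacher $j$ with logits $z'$ |
| $g_i(\mathbf z)$ | Mean logit gradient $\lvert E\rvert^{-1}\sum_{j\sim i}\nabla_z\ell_{ij}(z_i,z_j)$ |
| $J_{ij}(\mathbf z)$ | Jacobian block $\partial g_i/\partial z_j$ |
| $B(\mathbf z,\mathbf h)$ | $N\times N$ matrix with entries $\langle h_i,J_{ij}(\mathbf z)h_j\rangle$, where $h_i\in\mathbb R^C$ |

An unmarked norm is the maximum norm or its induced matrix norm. A **protocol** consists of the graph, the logit range and the losses.

### 2.2 Core Assumptions

**(A1) Bounded logits.** Each peer's parameters lie in a compact box, on which its logits at the reference inputs lie in $\mathcal S$. Stochastic gradients are unbiased and bounded.

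The other two assumptions concern only the protocol, and only the negative results use them.

**(A2) Mutual attraction.** There are $z_0\in\operatorname{int}\mathcal S$ and $h_0$, with $z_0\pm h_0\in\mathcal S$, such that
$$B^0=B\big((z_0,\dots,z_0),(h_0,\dots,h_0)\big)$$
has $B^0_{ii}>0$ for every peer and $B^0_{ij}<0$ whenever $i\sim j$.

**(A3) Nonlinearity.** The function $s(t)=\langle h_0,g_1(z_0+th_0,z_0,\dots,z_0)\rangle$ is not a polynomial on $(-\frac14,\frac14)$.

A2 says that, near one consensus point and in one direction, each student follows its teachers. A3 excludes polynomial losses. The KL loss satisfies both.

## 3 System Architecture

### 3.1 Network Topology and Heterogeneous Peers

An **instance** specifies a finitely supported reference distribution $\mu$. For each peer it also specifies a box $\Theta_i$, logit maps $z_i(x;\theta_i)$ and a private term $R_i(\theta_i)$, all $C^2$ in $\theta_i$ and subject to A1. The private term contains weight decay and the risk on private data.

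We consider three classes of instances.

- **Trainable:** no further restriction.
- **Frozen:** the logits are affine in $\theta_i$, as for a network linearized after pretraining, and each $R_i$ is $\lambda$-strongly convex for some $\lambda>0$.
- **Quadratic:** the logits have degree at most two in $\theta_i$. Our quadratic instances are frozen models with added hidden units of square activation.

### 3.2 Random-Edge Asynchrony and EMA Teachers

Each peer keeps an exponential moving average (EMA) $\bar\theta_i$, initialized at $\theta_i$, with fixed decay $\beta\in[0,1)$. Event $t$ has three steps.

1. Draw a uniform edge and a batch from $\mu$.
2. Each endpoint $i$, with teacher $j$, computes a stochastic gradient $\widehat F_{t,i}$ in $\theta_i$ of
$$R_i(\theta_i)+\mathbb E_\mu\,\ell_{ij}\big(z_i(x;\theta_i),z_j(x;\bar\theta_j)\big).$$
The other peers set $\widehat F_{t,i}=0$.
3. Set $\theta^{t+1}=\Pi(\theta^t-\eta\widehat F_t)$, where $\Pi$ projects onto $\Theta=\prod_i\Theta_i$. Both endpoints then set $\bar\theta_i\leftarrow\beta\bar\theta_i+(1-\beta)\theta_i^{t+1}$.

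The projection only enforces A1. It is inactive on the trajectories and at the equilibria in our negative results.

### 3.3 The P2P-KD Loss

Let $p(z)=\operatorname{softmax}(z/\tau)$. The standard loss is $(1-\alpha)\ell_{\rm CE}+\alpha\tau^2D_{\rm KL}(p(z')\|p(z))$, with $0<\alpha<1$. Its label-dependent part is linear in the logits, and we move that part into $R_i$. What remains satisfies
$$\nabla_z\ell_{ij}(z,z')=c_0\big(p(z)-a\,p(z')\big),\qquad c_0>0.\tag{1}$$
If both terms use the same batch, as in Algorithm 1 of Fang et al., then
$$a=\frac{\alpha\tau^2}{1-\alpha+\alpha\tau^2}.$$
If the reference inputs are unlabelled and cross-entropy is computed on separate private data, then $a=1$.

In our hard instances, $R_i=\frac\lambda2\|\theta_i\|_2^2$. To include labels, give every input the same label and absorb it into $\ell_{ij}$. This changes neither $J$ nor A2–A3.

### 3.4 Network Objective

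The mean update of peer $i$ with live teachers is
$$F_i(\theta)=q_i\nabla R_i(\theta_i)+\mathbb E_\mu\big[D_{\theta_i}z_i(x;\theta_i)^{\!\top}g_i(\mathbf z(x;\theta))\big].$$
The residual is $r(\theta)=\|\theta-\Pi(\theta-F(\theta))\|$. An **equilibrium** has $r(\theta)=0$: every peer is stationary for its own loss, given its teachers.

A protocol **converges on a class** if each instance in the class has constants $C_0,C_1$ such that
$$\frac1T\sum_{t<T}\mathbb E\,r(\theta^t)^2\le\frac{C_0}{\eta T}+C_1\eta\tag{2}$$
for all initial points, all $T\ge1$ and all $\eta\in(0,1]$. This is the usual guarantee for SGD, with no floor.

## 4 Theoretical Convergence Analysis

We state the steps in the order in which they are used. All proofs are in the appendix.

### 4.1 KD Geometry

A protocol is **potential** if there are weights $w_i>0$ with
$$w_iB_{ij}(\mathbf z,\mathbf h)=w_jB_{ji}(\mathbf z,\mathbf h)\quad\text{for all }i,j,\ \mathbf z\in\mathcal S^N,\ \mathbf h.\tag{3}$$
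It is **monotone** if there are weights $w_i>0$ with
$$w^\top B(\mathbf z,\mathbf h)\mathbf 1\ge0\quad\text{for all }\mathbf z\in\mathcal S^N,\ \mathbf h.\tag{4}$$
Neither condition mentions a model or a dataset.

**Lemma 1 (Positive weights).** Under A2, a nonzero $w\ge0$ satisfying (4) has no zero entry.

### 4.2 Descent and Staleness

Normalize $\min_iw_i=1$ and put $\|\theta\|_w^2=\sum_iw_i\|\theta_i\|_2^2$. If no weights are specified, take $w=\mathbf 1$. In this norm, let $D$ be the diameter of $\Theta$ and let $\Gamma$ bound the stochastic gradients. Let $L\ge1$ be a Lipschitz constant for $F$, and for the mean update as a function of $\bar\theta$.

**Lemma 2 (Teacher lag).** With $K_{\rm lag}=L\Gamma\sqrt N\beta/(1-\beta)$,
$$\|\mathbb E_t\widehat F_t-F(\theta^t)\|_w\le K_{\rm lag}\eta .$$

**Theorem 1 (Sufficiency).** Let $\Sigma=\Gamma^2+2K_{\rm lag}D$.

(a) A potential protocol satisfies (2) on every trainable instance, with $C_0=13\Gamma D$ and $C_1=13L\Sigma$.

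(b) A monotone protocol satisfies (2) on every frozen instance, with constants polynomial in $L,D,\Sigma$ and $1/\lambda'$, where $\lambda'=\lambda/|E|$. The equilibrium $\theta^\star$ is unique, and for $\eta\le1/(2\lambda')$,
$$\mathbb E\|\theta^T-\theta^\star\|_w^2\le e^{-2\lambda'\eta T}D^2+\frac{\eta\Sigma}{2\lambda'}.$$

### 4.3 Synthesis of Linear Fields

In Sections 4.3 and 4.4, assume A2–A3 and one of the two remaining cases.

- **Case F:** the protocol is neither potential nor monotone, and we construct frozen instances.
- **Case Q:** the protocol is not potential, and we construct quadratic instances.

Consider square matrices indexed by scalar parameters, each owned by one peer. To form an **elementary** matrix, select at most one coordinate per peer. Place on these coordinates the corresponding principal submatrix of some $B(\mathbf z,\mathbf h)$ with $\mathbf z$ interior, and put zeros elsewhere. In Case Q, a matrix whose only nonzero entry is a diagonal $-1$ is also elementary.

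A **basic** matrix is a nonnegative combination of elementary matrices. A matrix is **attainable** if it arises from a basic matrix by Gaussian elimination of some coordinates, all with positive pivots. The eliminated coordinates are called **hidden**. They will become parameters that equilibrate quickly.

**Lemma 3 (Negative damping).** The $1\times1$ matrices $(1)$ and $(-1)$ are attainable at every peer.

In Case F this is where the failure of monotonicity is used. The absence of a potential then supplies one-way couplings, and these generate every matrix.

**Lemma 4 (Arbitrary linear fields).** For every real square matrix $A$ on coordinates of peer 1, there is a basic matrix
$$\begin{pmatrix}A_{11}&A_{12}\\A_{21}&S\end{pmatrix}\quad\text{with}\quad A_{11}-A_{12}S^{-1}A_{21}=A.$$
The matrix $S$ has positive leading principal minors, and $S=P\Lambda P^{-1}$ with $P$ real and $\Lambda\succeq I$ diagonal. The construction uses one gadget for each nonzero entry of $A$. Each gadget has its own hidden coordinates and is one of four fixed basic matrices, rescaled on its visible coordinates.

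**Lemma 5 (Realization by data).** On a box, let
$$H(\theta)=\widetilde A\theta+\sum_{k\in\mathcal I}s(\theta[k]+b_k)\,\mathbf e_k,$$
where $\widetilde A$ is basic, $\mathcal I$ is a set of coordinates of peer 1, and $|\theta[k]+b_k|\le\frac34$ for $k\in\mathcal I$. For every $\varrho>0$ there are an instance and a number $Z>0$ with $\|ZF-H\|\le\varrho/2$ on the box.

### 4.4 Universality and Hardness

**Theorem 2 (Universality).** Let $V:[-1,1]^m\to\mathbb R^m$ be continuous and let $\varepsilon\in(0,1)$. There are an instance, a block $u\in[-1,1]^m$ of parameters of peer 1, and constants $c,c',\eta_0>0$ with the following property.

For each $u^0\in[-\frac12,\frac12]^m$, there is a nonempty open set of initial values of the other parameters such that, for $\eta\le\eta_0$, the following holds with probability at least $1-e^{-c'/\eta}$. Whenever $t_0<t\le e^{c'/\eta}$ and $u^0,\dots,u^{t-1}\in[-\frac12,\frac12]^m$,
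$$\Big\|u^t-u^{t_0}+c\eta\sum_{k=t_0}^{t-1}V(u^k)\Big\|\le\varepsilon+2\varepsilon c\eta(t-t_0),\tag{5}$$
$$\|F_u(\theta^{t-1})-cV(u^{t-1})\|\le2c\varepsilon .\tag{6}$$
For two peers with full batches, these bounds hold surely and with no time limit.

Thus gossip follows the differential equation $\dot u=-V(u)$ in the rescaled time $c\eta t$.

**Corollary 1 (Persistent cycling).** There are an instance, an initial point and constants $r_0,c'>0$ such that, for all small $\eta$, with probability at least $1-e^{-c'/\eta}$, we have $r(\theta^t)\ge r_0$ for all $t\le e^{c'/\eta}-1$. For two peers with full batches, this holds for all $t$.

**Theorem 3 (Hardness).** Finding $\theta$ with $r(\theta)\le\epsilon_{\rm eq}$ is PPAD-hard. This holds for instances with $O(m)$ parameters and reference inputs, bounded rational coefficients and boxes, and $\lambda,\epsilon_{\rm eq}=\Theta(1/m)$, in which every solution is interior.

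If $G$ is rational and $g$ is computable to any number of bits in polynomial time, the problem is PPAD-complete for rational instances of the given class whose private term is weight decay.

At these same scales, Theorem 1 shows that a convergent protocol finds such a point in polynomially many events.

### 4.5 The Classification

**Theorem 4 (Main result).** Assume A1–A3, and fix any connected graph and any losses.

1. The protocol converges on trainable instances if and only if it is potential.
2. It converges on frozen instances if and only if it is potential or monotone.

Whenever it does not converge on one of these classes, that class is universal in the sense of Theorem 2 and PPAD-hard in the sense of Theorem 3.

To apply this to the KL loss, put $M(z)=\operatorname{diag}p(z)-p(z)p(z)^\top$ and
$$\kappa=\max_{z,z'\in\mathcal S}\ \max_{h\notin\mathbb R\mathbf 1}\frac{h^\top M(z)h}{h^\top M(z')h},\qquad\chi=\frac{1+\kappa}{2\sqrt\kappa}.$$

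**Theorem 5 (Sharp threshold for the KL loss).** For $0<a\le1$, the loss (1) satisfies A2–A3 and is not potential. It therefore does not converge on trainable instances. On frozen instances it converges if and only if $a\le a_c(\mathcal G)$, where
$$\frac1\chi\le a_c(\mathcal G)\le\frac2{1+\chi}<1 .$$
Every bipartite graph has $a_c=1/\chi$. For $C=2$ and the complete graph on an even number of peers,
$$a_c=\frac{2(N-1)}{N(1+\chi)-2}.$$
Finally, $\kappa\ge\cosh^2(G/\tau)$, with equality when $C=2$.

The next statement shows that the frozen counterexamples rely on the peers having different models.

**Proposition 1 (Shared models).** Suppose all peers use the loss (1) and the same affine logit map, and that each $R_i$ is weight decay plus an affine function. The unconstrained flow $\dot\theta=-F(\theta)$ has a rest point $\theta^\star$. For every $a\le1$, the quantity $\sum_i\mathbb E_\mu D_{\rm KL}(p_i^\star\|p_i)$ decays at least as fast as $e^{-\lambda t/|E|}$.

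## 5 Consequences for Standard Settings

**Gossip KD.** Fang et al. use $\alpha=\frac12$, $\tau=4$ and $G=10$. Then $\chi>3.14$, so $a_c<0.49$ on every graph. Their loss has $a=16/17$ on a shared batch, and $a=1$ on a separate reference set. Both values lie in the hard phase. This does not contradict their conditional theorem. It shows that these hyperparameters cannot guarantee convergence to equilibrium, even with frozen kernels.

**Deep mutual learning.** The two-network loss of Zhang et al. has $\tau=1$ and $a=\frac12$. For frozen binary classifiers it converges exactly when $\cosh G\le2+\sqrt3$. Equivalently, the largest permitted class probability must be at most $0.9817\ldots$.

**Server-based distillation.** Distilling from the average of the other peers' probabilities gives the same $g$ as the complete graph, up to scale. Its equilibria therefore have the same hardness threshold.

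**A repair.** Let $\ell_{ij}(z,z')=\varphi_i(z)+\mathsf D(z,z')$ with $\mathsf D(z,z')=\mathsf D(z',z)$. Then (3) holds with $w=\mathbf 1$. Jensen–Shannon divergence, symmetrized KL, and squared distances between logits or probabilities therefore converge on every graph, at every weight and for every smooth architecture.

## 6 Conclusion

Whether gossip distillation converges for all models and data is decided by the game its losses define at one input. A potential is necessary and sufficient when features are trained. With frozen features, monotonicity is the only alternative. Outside these cases the process is universal and its equilibria are PPAD-hard.

**Limitations and Future Work.** The negative results are worst-case statements. The oscillations do not shrink with $\eta$, but they may be small in $L^2(\mu)$, and we do not show that they occur on natural data. The positive results concern stationarity and give no bound on test risk. Nonsmooth activations, random features and a closed form for $a_c$ on general graphs remain to be treated.

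# Appendix

## A Convergence Proof

**Proof of Lemma 1.** Otherwise connectivity gives an edge with $w_i=0<w_j$. At the consensus point of A2, take $h_j=h_0$, $h_i=th_0$ and all other directions zero. The left side of (4) is $w_j(B^0_{jj}+tB^0_{ji})$, which is negative for large $t$. ∎

**Proof of Lemma 2.** When peer $i$ is active,
$$\theta_i^+-\bar\theta_i^+=\beta(\theta_i^+-\theta_i)+\beta(\theta_i-\bar\theta_i).$$
Otherwise this difference is unchanged. By induction, $\sqrt{w_i}\|\theta_i-\bar\theta_i\|_2\le\eta\Gamma\beta/(1-\beta)$. Sum the squares over peers and apply the Lipschitz bound in $\bar\theta$. ∎

**Proof of Theorem 1.** We use the $w$-inner product. The map $\Pi$ is also the orthogonal projection for it, and $\|\cdot\|\le\|\cdot\|_w$.

(a) Each $J_{ii}$ is a Hessian, and (3) gives $w_iJ_{ij}=w_jJ_{ji}^\top$ for $i\ne j$. The field $(w_ig_i)_i$ thus has a symmetric Jacobian on the convex set $\mathcal S^N$, so it equals $\nabla U$ for some $U$. Consequently $F$ is the $w$-gradient of
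$$\Phi(\theta)=\sum_iw_iq_iR_i(\theta_i)+\mathbb E_\mu U(\mathbf z(x;\theta)).$$

Following Davis and Drusvyatskiy (2019), define
$$\mathcal L(\theta)=\min_{\vartheta\in\Theta}\{\Phi(\vartheta)+L\|\vartheta-\theta\|_w^2\}.$$
Let $\hat\theta$ be the minimizer and $\Delta=\|\hat\theta-\theta\|_w$. Optimality gives $\langle F(\hat\theta),\hat\theta-\theta\rangle_w\le-2L\Delta^2$, and hence $\langle F(\theta),\hat\theta-\theta\rangle_w\le-L\Delta^2$. Use $\hat\theta$ as a competitor in $\mathcal L(\theta^+)$ and apply Lemma 2:
$$\mathbb E_t\mathcal L(\theta^+)\le\Phi(\hat\theta)+L\,\mathbb E_t\|\hat\theta-\theta+\eta\widehat F_t\|_w^2\le\mathcal L(\theta)-2L^2\eta\Delta^2+L\Sigma\eta^2 .$$
Also $\hat\theta=\Pi(\hat\theta-F(\hat\theta)-2L(\hat\theta-\theta))$, so $r(\theta)\le(2+3L)\Delta\le5L\Delta$. The values of $\mathcal L$ lie between $\min\Phi$ and $\max\Phi$, which differ by at most $\Gamma D$. Telescoping proves (a).

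(b) Integrating (4) along segments gives
$$\sum_iw_i\langle g_i(\mathbf z)-g_i(\mathbf z'),z_i-z_i'\rangle\ge0 .$$
Because the logits are affine and $q_i\ge1/|E|$, the field $F$ is $\lambda'$-strongly monotone. An equilibrium exists by Brouwer's theorem and is unique by strong monotonicity. It satisfies $\langle F(\theta^\star),\theta-\theta^\star\rangle_w\ge0$ on $\Theta$. Therefore
$$\mathbb E_t\|\theta^+-\theta^\star\|_w^2\le(1-2\lambda'\eta)\|\theta-\theta^\star\|_w^2+\Sigma\eta^2 .$$
Iterating gives the last-iterate bound. Telescoping, together with $r(\theta)\le(2+L)\|\theta-\theta^\star\|_w$, gives (2). ∎

## B Synthesis Proofs

We first record some closure properties. Basic matrices are closed under sums, principal submatrices, padding with zeros, and congruence $A\mapsto\mathsf C A\mathsf C$ by a real diagonal matrix $\mathsf C$. The last operation rescales the directions $h_i$.

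Attainable matrices are closed under padding, diagonal congruence and further elimination with a positive pivot. They are also closed under sums, by giving the summands disjoint hidden coordinates.

**Proof of Lemma 3.** The matrix $(1)$ is basic because $B^0_{ii}>0$. In Case Q, $(-1)$ is basic by definition. Consider Case F, with one coordinate per peer.

*Step 1: a negative eigenvalue.* The vectors $B\mathbf 1$, for $B$ basic, form a convex cone. If this cone missed the open negative orthant, a separating hyperplane would give a nonzero $w\ge0$ satisfying (4) at interior points. By continuity and Lemma 1 the protocol would be monotone. Hence some basic $B$ has $B\mathbf 1<0$ in every entry.

Add a nonnegative diagonal matrix so that $B\mathbf 1=-\sigma\mathbf 1$ with $\sigma>0$. After adding a small positive multiple of $I$ and decreasing $\sigma$ accordingly, we may assume that no principal minor vanishes.

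*Step 2: negative damping at one peer.* We use the principal-minor expansion familiar from Fiedler and Pták (1962):
$$0=\det(B+\sigma I)=\sum_{X\subseteq[N]}\sigma^{N-|X|}\det B_X,\qquad\det B_\emptyset=1 .$$
Some minor is negative. Choose a minimal $X$ with $\det B_X<0$, and choose $i\in X$. Eliminate the coordinates of $X\setminus\{i\}$ from $B_X$. Each pivot is a ratio of proper principal minors, so it is positive. The remaining entry is $\det B_X/\det B_{X\setminus\{i\}}<0$. Thus $(-1)$ is attainable at peer $i$.

*Step 3: propagation.* Suppose $(-1)$ is attainable at $i$, and let $j\sim i$. Starting from $B^0_{\{i,j\}}$, we can change the $(i,i)$ entry to any $t>0$. Eliminating it leaves $B^0_{jj}-B^0_{ji}B^0_{ij}/t$, which is negative for small $t$ by A2. Connectivity completes the proof. ∎

**Proof of Lemma 4.** By Lemma 3, the diagonal entries of an attainable matrix may be changed freely. For peers $i,j$, possibly equal, let $\mathcal C_{ij}$ be the set of pairs $(x,y)$ such that
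$$\begin{pmatrix}0&x\\y&0\end{pmatrix}$$
is attainable on a coordinate of $i$ and a different coordinate of $j$. These sets have four properties.

1. $\mathcal C_{ij}$ is a linear subspace, by sums and diagonal congruence.
2. If $(x,y)\in\mathcal C_{ij}$, then $(y,x)\in\mathcal C_{ji}$.
3. For $i\ne j$, it contains $(B_{ij},B_{ji})$ for every $B=B(\mathbf z,\mathbf h)$ with $\mathbf z$ interior.
4. If $(x,y)\in\mathcal C_{ij}$ and $(x',y')\in\mathcal C_{jk}$, then $(xx',yy')\in\mathcal C_{ik}$.

For property 4, join the two matrices at one coordinate of $j$, give it diagonal entry $1$, and eliminate it. The resulting off-diagonal entries are $-xx'$ and $-yy'$. Remove the diagonal and apply property 1.

Multiplying the pairs $(B^0_{jk},B^0_{kj})$ along a walk from $1$ to $i$ gives $(w_i,1)\in\mathcal C_{1i}$ for some $w_i>0$. A walk from $1$ to a neighbour and back gives $(1,1)\in\mathcal C_{11}$. Properties 2–4 now yield
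$$(w_iB_{ij},\,w_jB_{ji})\in\mathcal C_{11}\qquad(i\ne j).$$
If $\mathcal C_{11}$ were the line spanned by $(1,1)$, then (3) would hold at interior points, and hence everywhere. The protocol is not potential, so $\mathcal C_{11}=\mathbb R^2$.

Thus a single entry $\pm1$, on or off the diagonal, is attainable on the coordinates of peer 1. Fix a basic matrix for each of these four possibilities. Its hidden block has positive leading principal minors in the order of elimination.

We use the Fisher–Fuller theorem (Fisher and Fuller 1958; Ballantine 1970): *if a real matrix $S$ has positive leading principal minors, there is a positive diagonal $\mathsf C$ such that all eigenvalues of $\mathsf C S$ are real, positive and simple.* The matrix $\mathsf C^{1/2}S\mathsf C^{1/2}$ is similar to $\mathsf C S$. Rescaling the hidden coordinates therefore makes each hidden block diagonalizable with real eigenvalues at least $1$. It preserves the Schur complement and the signs of the minors.

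For each nonzero $A_{kl}$, take a fresh copy of the appropriate gadget and rescale its visible coordinates by $|A_{kl}|^{1/2}$. The sum of these copies has the stated properties, with $S$ and $P$ block diagonal. ∎

**Proof of Lemma 5.** We list reference inputs with unnormalized weights. At each input, a peer with no selected coordinate outputs a constant.

For an elementary term $tB(\mathbf z,\mathbf h)$ on coordinates $k_i$, create two inputs, each of weight $t/(2\delta^2)$. On them, peer $i$ outputs $z_i\pm\delta\theta[k_i]h_i$. Put $\mathbf d=(\theta[k_j]h_j)_j$, with zero entries for unselected peers. The pair contributes to coordinate $k_i$ the amount
$$\frac t{2\delta}\big\langle h_i,g_i(\mathbf z+\delta\mathbf d)-g_i(\mathbf z-\delta\mathbf d)\big\rangle=t\sum_jB_{ij}\,\theta[k_j]+O(\delta),$$
where the sum runs over the selected peers. The error is uniform on the box. For small $\delta$ all logits are interior.

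In Case Q we also need a negative diagonal term at a coordinate $k$ of peer $i$. By A2, $g_i$ is not identically zero, so $\langle h,g_i(\mathbf z)\rangle=-\frac12$ for some $h$ and some interior $\mathbf z$. Create an input of weight $t/\delta$ on which peer $i$ outputs $z_i+\delta\theta[k]^2h$ and each other peer $j$ outputs $z_j$. It contributes $-t\theta[k]+O(\delta)$.

For $k\in\mathcal I$, create an input of weight $1$ on which peer 1 outputs $z_0+(\theta[k]+b_k)h_0$ and the others output $z_0$. It contributes exactly $s(\theta[k]+b_k)\mathbf e_k$.

Choose $\delta$ so that the total error in each coordinate is at most $\varrho/4$. Let $Z$ be the total weight, and divide the weights by $Z$ to obtain $\mu$. Finally choose $\lambda>0$ with $Z\lambda\max_\Theta\|\theta\|\le\varrho/4$. ∎

## C Universality Proof

### C.1 Construction

First approximate $V$ by ridge functions, as in Leshno et al. (1993). By A3, for each $k\ge0$ there is $b\in(-\frac14,\frac14)$ with $s^{(k)}(b)\ne0$. The $k$-th difference quotients of $t\mapsto s(t\langle\phi,u\rangle+b)$ at $t=0$ converge uniformly on the cube to $s^{(k)}(b)\langle\phi,u\rangle^k$. Powers of linear forms span the polynomials. Hence there are matrices $Q,W$ and a vector $b$ with
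$$\|W\|\le\tfrac14,\qquad\|b\|\le\tfrac14,\qquad\|Qs(Wu+b)-V(u)\|\le\varepsilon/2,\tag{7}$$
where $s$ acts coordinatewise.

Let $K_1\ge1$ bound $\|Q\|$, and also $|s|$ and $|s'|$ on $[-1,1]$. Set
$$\gamma=\frac{\varepsilon}{16K_1^3},\qquad\varepsilon_1=4K_1^2\gamma,\qquad\varepsilon_2=\frac{\gamma\varepsilon}4 .$$
Peer 1 owns $x=(u,\xi)$, with one coordinate $\xi_k\in[-\frac12,\frac12]$ for each ridge function. Define
$$y=\frac{Wu-\xi}\gamma,\qquad H^0(x)=\big(\gamma Qy,\ s(\xi+b)-y\big),\qquad\Delta_1=y-s(Wu+b).$$
By (7),
$$\|\Delta_1\|\le\varepsilon_1\ \Longrightarrow\ \|y\|\le2K_1,\quad\|\xi\|\le\tfrac38,\quad\|Qy-V(u)\|\le\tfrac34\varepsilon.\tag{8}$$

Apply Lemma 4 to the linear map $Ax=(\gamma Qy,-y)$, and call the hidden coordinates $v$. Factor $S=S_LS_U$, with $S_L$ unit lower triangular and $S_U$ upper triangular with positive diagonal. Let $K_2\ge1$ bound the norms of
$$P,\quad P^{-1},\quad A_{12}P,\quad S^{-1}A_{21},\quad P^{-1}S^{-1}A_{21},\quad S_L^{-1},\quad S_L^{-1}A_{21}.$$
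Set $\varepsilon_3=\varepsilon_2/(2K_2)$ and $\varrho=\varepsilon_3/(2K_2)$. Choose a positive integer $\omega$ with $\omega^2\ge8K_1K_2/\varepsilon_3$.

Rescale the hidden coordinates of the basic matrix by $\omega$, and add the terms $s(\xi+b)$. With $\Delta_2=P^{-1}(\omega v+S^{-1}A_{21}x)$, the resulting field is
$$H_x=H^0(x)+A_{12}P\Delta_2,\qquad H_v=\omega P\Lambda\Delta_2.\tag{9}$$
The box for $v$ is $|\omega v_k|\le Y_k$. Choose the integers $Y_k\ge2K_2+1$ from last to first, each as small as possible subject to
$$(S_U)_{kk}(Y_k-1)\ge1+K_2+\sum_{l>k}|(S_U)_{kl}|Y_l.\tag{10}$$
Lemma 5 now gives an instance with $\|ZF-H\|\le\varrho/2$.

### C.2 An Invariant Tube

Let
$$\mathcal T=\{\|u\|\le1,\ \|\Delta_1\|\le\varepsilon_1,\ \|\Delta_2\|\le\varepsilon_3\}.$$
On $\mathcal T$ we have $\|\xi\|\le\frac38$ and $\|\omega v\|\le2K_2$. Points of $\mathcal T$ with $\|u\|\le\frac78$ are therefore at distance at least $\min\{\frac18,\frac1\omega\}$ from the boundary of $\Theta$.

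**Lemma 6 (Tracking).** Let $\theta\in\mathcal T$ with $\|u\|\le\frac34$, and let $\theta^+=\theta-\eta'(H(\theta)+e)$ with $\|e\|\le\varrho$. For all sufficiently small $\eta'$, uniformly in $\theta$ and $e$,
$$\theta^+\in\mathcal T,\qquad\|u^+\|\le\tfrac78,\qquad\|u^+-u+\eta'\gamma V(u)\|\le\eta'\gamma\varepsilon .$$

*Proof.* By (9), $x^+-x=-\eta'(H^0(x)+\pi)$ with $\|\pi\|\le K_2\varepsilon_3+\varrho\le\varepsilon_2$. Together with (8), this gives the last claim and the bounds
$$\|u^+-u\|\le3\eta'\gamma K_1^2,\qquad\|x^+-x\|\le4\eta'K_1 .$$
In particular, $\|u^+\|\le\frac78$ for small $\eta'$.

Direct substitution gives
$$\begin{aligned}\Delta_1^+={}&\Big(1-\frac{\eta'}\gamma\Big)\Delta_1+\frac{\eta'}\gamma\big[s(\xi+b)-s(Wu+b)+\pi_\xi\big]\\&+\frac1\gamma W(u^+-u)-\big[s(Wu^++b)-s(Wu+b)\big].\end{aligned}$$
Since $\|\xi-Wu\|\le2\gamma K_1$ and $\gamma K_1\le1$, the terms after the first have total norm at most
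$$\frac{\eta'}\gamma\Big(2K_1^2\gamma+\frac\gamma4+\frac34K_1^2\gamma+\frac34K_1^3\gamma^2\Big)\le\frac{\eta'}\gamma\varepsilon_1 .$$
Thus $\|\Delta_1^+\|\le\varepsilon_1$ when $\eta'\le\gamma$.

Similarly,
$$\Delta_2^+=(I-\eta'\omega^2\Lambda)\Delta_2-\eta'\omega P^{-1}e_v+P^{-1}S^{-1}A_{21}(x^+-x).$$
When $\eta'\omega^2\|\Lambda\|\le1$, this yields
$$\|\Delta_2^+\|\le(1-\eta'\omega^2)\varepsilon_3+\eta'\omega^2\Big(\frac{K_2\varrho}\omega+\frac{4K_1K_2}{\omega^2}\Big)\le\varepsilon_3 .$$
∎

### C.3 Random Edges, Batches and Lagging Teachers

**Proof of Theorem 2.** Put $c=\gamma/Z$ and $\eta'=\eta/Z$. Given $u^0$, solve $\Delta_1=\Delta_2=0$ for $\xi$ and $v$. All nearby values of $(\xi,v)$ give a starting point in $\mathcal T$.

Filter the sampling noise by setting
$$\nu_0=0,\qquad\nu_{t+1}=(1-\eta)\nu_t+\eta(\widehat F_t-\mathbb E_t\widehat F_t).$$
Each coordinate of $\nu_t$ is a sum of martingale differences whose squared bounds total at most $4\Gamma^2\eta$. By Azuma's inequality, its magnitude exceeds a fixed $\bar\nu>0$ with probability at most $2e^{-\bar\nu^2/(8\Gamma^2\eta)}$.

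Take $c'=\bar\nu^2/(24\Gamma^2)$. For small $\eta$, a union bound gives $\|\nu_t\|\le\bar\nu$ for all $t\le e^{c'/\eta}$, with probability at least $1-e^{-c'/\eta}$. We work on this event and put $\tilde\theta^t=\theta^t+\nu_t$.

Suppose $\tilde\theta^t\in\mathcal T$ and $\|u^t\|\le\frac12$. The unprojected update $\theta'=\theta^t-\eta\widehat F_t$ satisfies
$$\theta'+\nu_{t+1}=\tilde\theta^t-\eta(\mathbb E_t\widehat F_t+\nu_t)=\tilde\theta^t-\eta'\big(H(\tilde\theta^t)+e_t\big).\tag{11}$$
By Lemmas 2 and 5,
$$\|e_t\|\le\varrho/2+\operatorname{Lip}(H)\,\bar\nu+Z(K_{\rm lag}\eta+\bar\nu).$$
This is at most $\varrho$ once $\bar\nu$ and $\eta$ are small. Take also $\bar\nu<\min\{\frac18,\frac1\omega\}$. Lemma 6 then places $\theta'+\nu_{t+1}$ in $\mathcal T$ and $\theta'$ inside $\Theta$. The projection is inactive, and the induction continues. At each step,
$$\|\tilde u^{t+1}-\tilde u^t+c\eta V(\tilde u^t)\|\le c\eta\varepsilon.\tag{12}$$

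Decrease $\bar\nu$ and $\eta_0$ so that $2\bar\nu\le\varepsilon$, so that $K_{\rm lag}\eta+\bar\nu\le c\varepsilon/2$, and so that $V$ varies by at most $\varepsilon/2$ over distance $\bar\nu$. Summing (12) gives (5). Comparing (11) with (12) gives (6). With two peers and full batches, $\nu_t$ is identically zero. ∎

**Proof of Corollary 1.** Take $m=2$ and
$$-V(u)=(-u_2,u_1)+(1-16\|u\|_2^2)u .$$
The flow rotates at unit speed. Within distance $\frac1{20}$ of the circle of radius $\frac14$, the distance to that circle contracts at rate at least $1$.

Start on the circle, and divide time into windows of $\lceil1/(c\eta)\rceil$ events. By (5) and the discrete Gronwall inequality, within a window the iterates stay within $O(\varepsilon+c\eta)$ of the exact flow started at the beginning of that window. The implied constant is absolute. Choose $\varepsilon\le\frac1{100}$, and then $\eta$, so that this Euclidean error is at most $\frac1{40}$.

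A window that starts within $\frac1{20}$ of the circle then stays within $\frac3{40}$ of it and ends within $\frac1{20}$. By induction, $\frac7{40}\le\|u^t\|_2\le\frac{13}{40}$ throughout. Since $\|V(u)\|_2\ge\|u\|_2$, inequality (6) gives $\|F_u(\theta^t)\|\ge c/10$. The coordinates of $u^t$ are at least $\frac12$ from the faces of their box. Hence $r(\theta^t)\ge\min\{\frac12,\frac c{10}\}$. ∎

## D Hardness Proof

**Proof of Theorem 3.** An instance of Pure-Circuit has $m$ nodes, each the output of exactly one gate, and the three nodes of a gate are distinct. One must assign values in $\{0,1,\bot\}$ subject to two kinds of gate.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both outputs.

This problem is PPAD-complete, even when every node has total degree at most four (Deligkas et al. 2022, Theorem 2.1 and Remark 2 of the arXiv version).

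*The target field.* Let $[t]$ denote clipping to $[-\frac12,\frac12]$. For the output $k$ of a NOR gate with inputs $l,l'$, put
$$f_k(u)=-[2\max(u_l,u_{l'})].$$
For the outputs $k,k'$ of a PURIFY gate with input $l$, put
$$f_k(u)=[4u_l-\tfrac12],\qquad f_{k'}(u)=[4u_l+\tfrac12].$$
Let $V(u)=u-f(u)$. Decode $u_k\le-\frac14$ as $0$, decode $u_k\ge\frac14$ as $1$, and decode all other values as $\bot$.

If $\|V(u)\|\le\frac18$, this assignment satisfies every gate. Indeed, $f_k=\frac12$ forces the value $1$ and $f_k=-\frac12$ forces $0$, which gives the NOR and copying rules. For PURIFY, $u_l\le0$ gives $f_k=-\frac12$ and $u_l\ge0$ gives $f_{k'}=\frac12$, so one output is always a bit.

*Size.* Apply Section C.1 with $\varepsilon=\frac18$. Each $V_k$ is one of three fixed functions of at most three coordinates, and we approximate these functions once. Because degrees are bounded, $A$ has a bounded number of nonzero entries in each row and column, drawn from a fixed finite set.

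The matrices $S,S_L,S_U,P$ are block diagonal with fixed blocks. Thus $K_1,K_2,\omega,\varrho$ can be chosen independently of the circuit, and the $Y_k$ are bounded. Each coordinate occurs in a bounded number of reference inputs, so $\delta$ in Lemma 5 is also a constant.

All coefficients and unnormalized weights therefore come from a fixed finite list. Apply Lemma 5 with half the tolerance and round this list to rationals once. The logits remain interior and $\|ZF-H\|\le\varrho/2$. We have $Z=\Theta(m)$ and may take $\lambda=\Theta(1/m)$. Choose a rational $\epsilon_{\rm eq}=\Theta(1/m)$ with
$$\epsilon_{\rm eq}\le\min\Big\{\frac\varrho{2Z},\frac1\omega,\frac18\Big\}.$$

*Correctness.* Suppose $r(\theta)\le\epsilon_{\rm eq}$. Each coordinate then obeys the following rule.

> $(*)$ If its component of $H$ exceeds $\varrho$, it is within $\epsilon_{\rm eq}$ of its lower face. If that component is below $-\varrho$, it is within $\epsilon_{\rm eq}$ of its upper face.

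We show by induction on $k$ that $|(H_v)_k|\le\varrho$. We have
$$S_L^{-1}H_v/\omega=S_U\,\omega v+S_L^{-1}A_{21}x .$$
If $v_k$ is within $\epsilon_{\rm eq}$ of a face, then (10) shows that the $k$-th entry on the right has the sign of $v_k$ and magnitude at least $1$. The earlier entries of $H_v$ contribute at most $K_2\varrho<1$ on the left. So $(H_v)_k$ has the sign of $v_k$ near either face, and $(*)$ forces $|(H_v)_k|\le\varrho$.

By (9), $\|\Delta_2\|\le K_2\varrho\le\varepsilon_3$. Hence $\|H_x-H^0\|\le\varepsilon_2/2$, and $(*)$ holds for the coordinates of $x$ with $H^0,\varepsilon_2$ in place of $H,\varrho$.

Near a face of its interval, $\xi_k$ gives $|y_k|\ge1/(8\gamma)>K_1$, so the corresponding component of $H^0$ has the sign of $\xi_k$. Therefore $\|s(\xi+b)-y\|\le\varepsilon_2$. This gives $\|y\|\le2K_1$ and
$$\|\Delta_1\|\le\varepsilon_2+2K_1^2\gamma\le\varepsilon_1 .$$

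If $V_k(u)>\varepsilon$, then (8) gives $\gamma(Qy)_k>\varepsilon_2$, so $u_k\le-\frac78$. But then $V_k(u)\le-\frac38$, a contradiction. The case $V_k(u)<-\varepsilon$ is symmetric. Thus $\|V(u)\|\le\frac18$, and $u$ solves the circuit. Moreover $\theta\in\mathcal T$ and $\|u\|\le\frac58$, so $\theta$ is interior.

*Membership.* Finding an approximate fixed point of a polynomial-time computable self-map of a box, with at most exponential Lipschitz constant, lies in PPAD (Papadimitriou 1994; Etessami and Yannakakis 2010). Apply this to a fine piecewise-linear approximation of $\theta\mapsto\Pi(\theta-F(\theta))$, evaluating $g$ at logits clipped to $\mathcal S$. ∎

## E Classification and Threshold Proofs

**Proof of Theorem 4.** Theorem 1 gives sufficiency. If a stated condition fails, we are in Case Q or Case F, so Theorems 2 and 3 apply. In Corollary 1, take $T=\lceil\eta^{-2}\rceil$ and let $\eta\to0$. The left side of (2) stays bounded away from zero, while the right side tends to zero. ∎

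**Proof of Theorem 5.** Up to a common positive factor, $J_{ii}=\deg(i)M(z_i)$ and $J_{ij}=-aM(z_j)$ for $j\sim i$. Take $z_0=0$ and let $h_0$ be a small multiple of $\mathbf e_1$. Then A2 holds. The function $s$ is analytic, bounded and nonconstant on $\mathbb R$, so A3 holds.

Condition (3) would require $w_iM(z_j)=w_jM(z_i)$ on every edge. Equal logits force $w_i=w_j$, and then $M$ would be constant on $\mathcal S$. It is not, so the protocol is not potential.

Write $M_i=M(z_i)$. Condition (4) asks that
$$\mathcal Q_w=\sum_iw_i\sum_{j\sim i}\langle h_i,M_ih_i-aM_jh_j\rangle\ge0 .$$
This expression is affine in $a$ and nonnegative at $a=0$. The monotone values of $a$ therefore form an interval starting at zero. It contains its right endpoint $a_c$, by compactness of the normalized weights and Lemma 1. By Theorem 4, it remains to locate $a_c$.

*Lower bound.* The matrices $M=M(z)$ and $M'=M(z')$ define positive definite forms on $\mathbb R^C/\mathbb R\mathbf 1$. Choose a basis in which $M'=I$ and $M=\operatorname{diag}(\rho_k)$, so that $\rho_k\in[1/\kappa,\kappa]$. The scalar inequality
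$$(1+\rho)xy\le\frac{1+\rho}{2\sqrt\rho}\,(\rho x^2+y^2)$$
gives
$$\langle h,(M+M')h'\rangle\le\chi\big(\langle h,Mh\rangle+\langle h',M'h'\rangle\big).\tag{13}$$
Equality holds for some $(z,h)$ and $(z',h')$ with $\langle h,Mh\rangle=\langle h',M'h'\rangle=1$. Summing (13) over edges shows that $\mathcal Q_{\mathbf 1}\ge0$ whenever $a\le1/\chi$.

*Upper bound.* Assign one of these two extremal pairs to each peer at random. Use a distribution that is invariant under exchanging the pairs and that cuts each edge with probability $\pi$. Every summand of $\mathcal Q_w$ then has expectation
$$w_i\big(1-a(1-\pi+\pi\chi)\big).$$
If this is negative, no weights satisfy (4). Independent assignments have $\pi=\frac12$ and give $a_c\le2/(1+\chi)$. On a bipartite graph, assigning the pairs to the two sides in random order has $\pi=1$ and gives $a_c\le1/\chi$.

*Complete graphs.* The valid weights form a convex, permutation-invariant set, so it suffices to test $w=\mathbf 1$. For $C=2$, put $\sigma_i=\sqrt{p_1(z_i)p_2(z_i)}$ and $x_i=\sigma_i(h_{i,1}-h_{i,2})$. Then
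$$\mathcal Q_{\mathbf 1}=(N-1+a)\|x\|_2^2-a\Big(\sum_ix_i/\sigma_i\Big)\Big(\sum_i\sigma_ix_i\Big).$$
On the unit sphere, the product of the two sums has maximum
$$\frac12\Big(N+\Big(\sum_i\sigma_i^2\sum_i\sigma_i^{-2}\Big)^{1/2}\Big).$$
The values $\sigma_i^2$ range over an interval whose endpoints have ratio $\kappa$. Kantorovich's inequality bounds the square root by $N\chi$, with equality when half the values lie at each endpoint. Monotonicity is therefore equivalent to $N-1+a\ge aN(1+\chi)/2$, which gives the formula.

*The value of $\kappa$.* Take $h=\mathbf e_1$, $z=0$ and $z'=(-G,G,\dots,G)$. With $t=\frac12\log(C-1)\ge0$, the ratio defining $\kappa$ equals
$$\frac{\cosh^2(t+G/\tau)}{\cosh^2t}\ge\cosh^2(G/\tau)>1 .$$
For $C=2$, $M(z)$ is a fixed matrix multiplied by $\cosh^{-2}((z_1-z_2)/(2\tau))$, so $\kappa=\cosh^2(G/\tau)$. ∎

**Proof of Proposition 1.** The field $F$ is a positive diagonal linear map plus a bounded continuous map. It has a zero $\theta^\star$ by Brouwer's theorem. Define the convex function
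$$\mathcal A(\vartheta)=c_0\tau\,\mathbb E_\mu\log\sum_ke^{z_k(x;\vartheta)/\tau},$$
where $z_k$ is the $k$-th logit of the shared model. Put $d_i=\nabla\mathcal A(\theta_i)-\nabla\mathcal A(\theta_i^\star)$. Then
$$F_i(\theta)=\frac1{|E|}\sum_{j\sim i}(d_i-ad_j)+\lambda q_i(\theta_i-\theta_i^\star).$$
The Bregman divergence
$$\mathcal V=\sum_i\big[\mathcal A(\theta_i)-\mathcal A(\theta_i^\star)-\langle\nabla\mathcal A(\theta_i^\star),\theta_i-\theta_i^\star\rangle\big]$$
equals $c_0\tau\sum_i\mathbb E_\mu D_{\rm KL}(p_i^\star\|p_i)$. Along the flow,
$$\dot{\mathcal V}=-\frac1{|E|}\sum_{\{i,j\}\in E}\big(\|d_i\|_2^2+\|d_j\|_2^2-2a\langle d_i,d_j\rangle\big)-\lambda\sum_iq_i\langle d_i,\theta_i-\theta_i^\star\rangle .$$
Each bracket in the first sum is nonnegative for $0<a\le1$. By convexity, $\langle d_i,\theta_i-\theta_i^\star\rangle$ is at least the $i$-th term of $\mathcal V$. Hence $\dot{\mathcal V}\le-\lambda\mathcal V/|E|$. ∎
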